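\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\med}{Med}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\SCost}{\mathsf{SC}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sbpara}[1]{{\smallskip\noindent\textbf{#1}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Anchored Sequential Deliberation on the Line:\\
A Short Proof that Stationary Distortion Is Monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequential deliberation, random pairs of participants take turns revising a shared outcome.
Tu and Goel~\cite{TG26} study a version on $[0,1]$ in which everyone is linearly anchored to the current outcome with a common strength $0\le\lambda<1$.
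A pair with i.i.d.\ bliss points $U,V$ then produces
$O_t=\lambda O_{t-1}+(1-\lambda)\med(O_{t-1},U,V)$.
They prove that, for every population distribution, the expected social cost at stationarity is non-increasing in $\lambda$.
Their proof establishes the convexity of a sequence of cost-to-go functions by induction and then uses the convergence of the chain.

In this paper, we derive the same theorem from one identity for the median and the triangle inequality.
We let the less anchored chain skip rounds at random and track the distance from its conditional mean to the more anchored chain.
The argument needs no cost-to-go function, no convexity lemma, and no convergence result.
We also give a brief proof of their mixing-time bounds and sharpen their general and symmetric-population bounds on stationary concentration.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A large population cannot negotiate all at once, but it can reach a decision through many small conversations~\cite{GL16,FGMS17,GGM25}.
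The usual measure of such a procedure is its \emph{distortion}, the factor by which its expected social cost exceeds the optimum~\cite{PR06}.
In the sequential deliberation of Fain et al.~\cite{FGMS17}, each conversation involves two random participants, who either agree on a new outcome or leave the current one in place.

Tu and Goel~\cite{TG26} add anchoring bias~\cite{TK74} to this procedure, so that participants lean toward the outcome they are shown.
For linear anchoring on an interval they find a trade-off.
The bounds on the mixing time grow with the anchoring strength, while the stationary distortion never does.
The second statement is the delicate one, because it compares two stationary distributions for which no general formula is available and whose means may differ.

In this paper, we give a simpler proof of that statement in its full generality.
The following example describes the idea.

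\begin{example}
Two committees revise the same budget, and the same pairs of members visit both.
The first committee adopts half of every change that a pair asks for.
The second tosses a fair coin, adopting the whole change on heads and nothing on tails.
Apart from idle rounds, the second committee runs the unanchored process, so it has the unanchored stationary cost.
Both committees, however, now adopt the same fraction of a request on average, and we can compare them one round at a time.
\end{example}

\subsection{The model: anchored sequential deliberation}
The model is that of~\cite{TG26}.
In round $t=1,2,\ldots$, two participants with bliss points $U_t$ and $V_t$ see the outcome $O_{t-1}$.
Each takes a stance between their own bliss point and $O_{t-1}$.
Bargaining from these stances, with $O_{t-1}$ as the fallback, yields $O_t$.

\subsection{Analytical assumptions}
Throughout, outcomes lie in $[0,1]$.
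The bliss points $U_1,V_1,U_2,V_2,\ldots$ are i.i.d.\ with cumulative distribution function $G$ on $[0,1]$, and are independent of $O_0$.
The distribution $G$ is arbitrary and may have atoms.

\sbpara{The anchoring parameter $\lambda$.}
All participants share one parameter $\lambda\in[0,1)$.
At outcome $x$, a participant with bliss point $u$ takes the stance $\lambda x+(1-\lambda)u$.

\sbpara{Nash bargaining.}
The pair selects the median of the two stances and the fallback.
This is the Nash bargaining solution when ties are broken toward the fallback~\cite[Lemma~1]{FGMS17}.
The map $u\mapsto\lambda x+(1-\lambda)u$ is increasing and fixes $x$, so the process is the Markov chain
\begin{equation}
\label{eq:update}
O_t=\lambda O_{t-1}+(1-\lambda)\med(O_{t-1},U_t,V_t).
\end{equation}

\sbpara{Social cost and distortion.}
The social cost of a point $x$ is $\SCost(x)\coloneqq\int|x-u|\,dG(u)$.
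A random outcome $O$ has distortion $\Exp[\SCost(O)]/\min_a\SCost(a)$ whenever the denominator is positive.
The denominator does not depend on $\lambda$, so we work with social costs.

\subsection{Our results}
Why should smaller revisions lead to outcomes that are at least as good?
Our main contribution is a direct answer, given as a new proof of Theorem~\ref{thm:monotone}.
That proof can be read independently of the other two parts of the paper.

\sbpara{Convergence.}
For every $G$ and $0\le\lambda<1$, the chain has exactly one stationary distribution $\pi_{\lambda,G}$.
From the worst starting point, the $1$-Wasserstein distance to $\pi_{\lambda,G}$ after $t$ rounds lies between $\frac12\lambda^t$ and $(\frac{1+\lambda}{2})^t$ (Theorem~\ref{thm:mixing}).
This is~\cite[Theorem~2.1]{TG26}.
We keep their one-step estimate and obtain all the claims from a single nested sequence of intervals.

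\sbpara{Stationary distortion bound.}
For every $G$ and $0\le\lambda_2\le\lambda_1<1$,
\[
\Exp_{X\sim\pi_{\lambda_1,G}}[\SCost(X)]\le\Exp_{Y\sim\pi_{\lambda_2,G}}[\SCost(Y)]
\]
(Theorem~\ref{thm:monotone}).
This is~\cite[Theorem~3.1]{TG26}, and the proof there is the only earlier one we know.
It introduces the expected cost $\varphi_n(x)$ of $n$ rounds started from $x$, suitably scaled.
An induction on $n$, which follows slopes through three regions and one-sided derivatives at two breakpoints, shows that $\varphi_n$ is convex and $1$-Lipschitz.
The convergence theorem then recovers the difference of stationary costs from $\varphi_n$ in the limit.

Our proof has none of these steps.
We couple the two chains and follow one explicit distance, which lies in $[0,1]$.
A one-line inequality shows that, if the more anchored chain had the larger cost, the expectation of this distance would drop by at least a fixed positive amount in every round.
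The same inequality gives a finite-horizon bound from any start (Corollary~\ref{cor:finite}).

\sbpara{Concentration around the deliberative fixed point.}
Let $\theta_G$ be the point at which the expected movement vanishes.
For every $G$ and $0\le\lambda<1$, a stationary outcome satisfies
$\Exp[(O-\theta_G)^2]\le\frac{1-\lambda}{2(1+\lambda)}$.
If the population is symmetric about $\frac12$, the bound is $\frac{1-\lambda}{1+\lambda}\Var(U)$, where $U\sim G$ (Theorem~\ref{thm:concentration}).
The corresponding stationary bounds in~\cite[Theorems~4.2 and~4.8]{TG26} are $1-\lambda$ and, for symmetric populations with a density, $\frac{2(1-\lambda)}{1+\lambda}\Var(U)$.

\subsection{Further related work}
\sbpara{Sequential deliberation and distortion.}
Fain et al.~\cite{FGMS17} bound the stationary distortion of the unanchored process on median graphs by $\frac{1+\sqrt2}{2}$.
Tu and Goel show that on the line this is the exact worst case for every $\lambda<1$.
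We reuse two observations from their monotonicity proof.
The first is that social cost is the expected average distance to the next sampled pair.
The second is that a $\lambda_1$-step is a weighted average of a $\lambda_2$-step and no step.
They insert this average into a convex function, whereas we use its weights as the probabilities of a coin.

\sbpara{Means of random positions.}
Replacing a randomized strategy on the line by its mean is a known device in online optimization with movement costs; see Bansal et al.~\cite{BGK15}.
Here the mean of one chain does not in general follow the other chain, so the discrepancy has to be controlled.
The distance from a point to a conditional mean is the barycentric transport cost of Gozlan et al.~\cite{GRST17}.
They show that this cost is dual to convex Lipschitz test functions, which explains why such functions appear in~\cite{TG26}.
We do not use that duality.

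\sbpara{Markov chain techniques.}
Making a chain lazy without changing its stationary distribution is standard~\cite{LP17}.
So is composing random maps in reverse order, which we take from Propp and Wilson~\cite{PW96} and Diaconis and Freedman~\cite{DF99}.

\subsection{Notation}
Put $L_t\coloneqq\min\{U_t,V_t\}$, $R_t\coloneqq\max\{U_t,V_t\}$, and $M_t(x)\coloneqq\med(x,U_t,V_t)$.
Thus $M_t(x)$ is the point of $[L_t,R_t]$ nearest to $x$.
We drop the subscript for a generic round.
Let $K$ be the transition kernel of~\eqref{eq:update}, and let $\delta_x$ be the point mass at $x$.
The distance $W_1(\mu,\nu)$ is the infimum of $\Exp|A-B|$ over couplings of $A\sim\mu$ and $B\sim\nu$.
In particular, it is at least $|\Exp[A]-\Exp[B]|$.
The mixing time $t_{\mathrm{mix}}(\varepsilon)$ is the least $t$ with $\sup_xW_1(\delta_xK^t,\pi_{\lambda,G})\le\varepsilon$.

\section{Contraction analysis}
\label{sec:contraction}
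We begin by constructing the stationary distribution and bounding the time needed to approach it.

\begin{theorem}[{\cite[Theorem~2.1]{TG26}}]
\label{thm:mixing}
For every distribution $G$ on $[0,1]$ and every $0\le\lambda<1$, the chain~\eqref{eq:update} has exactly one stationary distribution $\pi_{\lambda,G}$, and for all $t\ge0$,
\begin{equation}
\label{eq:mixing}
\frac{\lambda^t}{2}\le\sup_{x\in[0,1]}W_1(\delta_xK^t,\pi_{\lambda,G})\le\Bigl(\frac{1+\lambda}{2}\Bigr)^t.
\end{equation}
Hence $t_{\mathrm{mix}}(\varepsilon)\le\bigl\lceil\frac{\log(1/\varepsilon)}{\log(2/(1+\lambda))}\bigr\rceil$ for $0<\varepsilon<1$, and
$t_{\mathrm{mix}}(\varepsilon)\ge\bigl\lceil\frac{\log(1/(2\varepsilon))}{\log(1/\lambda)}\bigr\rceil$ for $\lambda>0$ and $0<\varepsilon<\frac12$.
\end{theorem}

The one-step estimate of Tu and Goel is that, for $x\le y$,
\begin{equation}
\label{eq:slope}
M(y)-M(x)=\int_x^y\ind_{L\le r<R}\,dr,
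\qquad
\Pr(L\le r<R)=2G(r)\bigl(1-G(r)\bigr)\le\tfrac12 .
\end{equation}
Indeed, $M$ has slope $1$ between $L$ and $R$ and is flat elsewhere, and $L\le r<R$ means that exactly one of $U,V$ is at most $r$.

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
Let $T_t(x)=\lambda x+(1-\lambda)M_t(x)$ and $c=\frac{1+\lambda}{2}$.
By~\eqref{eq:slope}, $T_t$ is a continuous non-decreasing map of $[0,1]$ into itself.
It multiplies the length of a fixed interval by at least $\lambda$, and by at most $c$ in expectation.
Let $S_t=T_1\circ\cdots\circ T_t$.
The intervals $J_t=S_t([0,1])=[S_t(0),S_t(1)]$ are nested, and since the maps are independent, their lengths satisfy $\lambda^t\le\Exp|J_t|\le c^t$.
They therefore shrink almost surely to a point $Z$, whose law we call $\pi$.
We have $Z=T_1(Z')$, where $Z'\sim\pi$ is built in the same way from $T_2,T_3,\ldots$, so $\pi$ is stationary.

Let $O_0$ have any law $\mu$.
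The maps are i.i.d., so $S_t(O_0)\sim\mu K^t$.
Both $S_t(O_0)$ and $Z$ lie in $J_t$, and hence $W_1(\mu K^t,\pi)\le c^t$.
This gives uniqueness and the upper bound.
The lower bound follows from
\[
W_1(\delta_0K^t,\pi)+W_1(\delta_1K^t,\pi)\ge\Exp[Z-S_t(0)]+\Exp[S_t(1)-Z]=\Exp|J_t|\ge\lambda^t .
\]
Solving~\eqref{eq:mixing} for $t$ gives the mixing times.
\end{proof}

\section{Stationary distortion bound}
\label{sec:distortion}
We now come to the main theorem.
We state it with two consequences and then give the proofs.

\begin{theorem}[{\cite[Theorem~3.1]{TG26}}]
\label{thm:monotone}
Let $G$ be a distribution on $[0,1]$ and let $0\le\lambda_2\le\lambda_1<1$.
If $X\sim\pi_{\lambda_1,G}$ and $Y\sim\pi_{\lambda_2,G}$, then
$\Exp[\SCost(X)]\le\Exp[\SCost(Y)]$.
\end{theorem}

\begin{corollary}
\label{cor:finite}
In the same setting, run the chain with parameter $\lambda_1$ from any initial distribution.
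For every $n\ge1$,
\[
\frac1n\sum_{t=0}^{n-1}\Exp[\SCost(O_t)]\le\Exp[\SCost(Y)]+\frac{\Exp\bigl|O_0-\Exp[Y]\bigr|}{(1-\lambda_1)\,n}.
\]
\end{corollary}

\begin{corollary}[\cite{FGMS17,TG26}]
\label{cor:worst}
For every $G$ and $0\le\lambda<1$, an outcome $O\sim\pi_{\lambda,G}$ satisfies
$\Exp[\SCost(O)]\le\frac{1+\sqrt2}{2}\min_a\SCost(a)$.
\end{corollary}

The social cost of $x$ is determined by the \emph{sum} of its distances to the sampled pair, and the median by their \emph{difference}:
\begin{align}
\SCost(x)&=\tfrac12\,\Exp\bigl[\,|x-L|+|x-R|\,\bigr],\label{eq:sum}\\
M(x)&=\tfrac12\bigl(|x-L|-|x-R|\bigr)+\tfrac12(L+R).\label{eq:difference}
\end{align}
Equation~\eqref{eq:sum} holds because $L,R$ are $U,V$ in some order.
Equation~\eqref{eq:difference} holds because $|x-L|-|x-R|$ equals $2x-L-R$ on $[L,R]$ and is constant on either side.

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
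Let $h=1-\lambda_1$.
Let $H_t$ equal $1-\lambda_2$ with probability $\frac{1-\lambda_1}{1-\lambda_2}$ and $0$ otherwise, so that $\Exp[H_t]=h$.
Take $X_0\sim\pi_{\lambda_1,G}$, $Y_0\sim\pi_{\lambda_2,G}$, and $H_1,H_2,\ldots$ independent of one another and of the sampled pairs.
Using the same pairs in both chains, set
\[
X_t=(1-h)X_{t-1}+hM_t(X_{t-1}),
\qquad
Y_t=(1-H_t)Y_{t-1}+H_tM_t(Y_{t-1}).
\]
The second chain takes a $\lambda_2$-step or stands still, according to an independent coin.
Hence $X_t\sim\pi_{\lambda_1,G}$ and $Y_t\sim\pi_{\lambda_2,G}$ for all $t$.

Write $\Exp'$ for the average over $Y_0,H_1,H_2,\ldots$ alone, with $X_0$ and all the pairs held fixed.
Define
\begin{gather*}
D_t=X_t-\Exp'[Y_t],\\
\alpha_t=|X_{t-1}-L_t|-\Exp'|Y_{t-1}-L_t|,
\qquad
\beta_t=|X_{t-1}-R_t|-\Exp'|Y_{t-1}-R_t|.
\end{gather*}
Since $H_t$ has mean $h$ and is independent of $Y_{t-1}$ and the pairs, we have
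$\Exp'[Y_t]=(1-h)\Exp'[Y_{t-1}]+h\,\Exp'[M_t(Y_{t-1})]$.
Subtracting this from $X_t$ and applying~\eqref{eq:difference} gives
\[
D_t=(1-h)D_{t-1}+\tfrac h2(\alpha_t-\beta_t).
\]
By the triangle inequality,
$\alpha_t\le|X_{t-1}-L_t|-\bigl|\Exp'[Y_{t-1}]-L_t\bigr|\le|D_{t-1}|$,
and likewise $\beta_t\le|D_{t-1}|$.
Because $|\alpha-\beta|+\alpha+\beta=2\max\{\alpha,\beta\}$, it follows that
\begin{equation}
\label{eq:key}
|D_t|+\tfrac h2(\alpha_t+\beta_t)
\;\le\;(1-h)|D_{t-1}|+h\max\{\alpha_t,\beta_t\}
\;\le\;|D_{t-1}|.
\end{equation}

The pair of round $t$ is independent of $X_{t-1}$ and $Y_{t-1}$, so~\eqref{eq:sum} gives
$\frac12\Exp[\alpha_t+\beta_t]=\Exp[\SCost(X_{t-1})]-\Exp[\SCost(Y_{t-1})]$.
We take expectations in~\eqref{eq:key} and sum over $t=1,\ldots,n$:
\begin{equation}
\label{eq:total}
h\sum_{t=0}^{n-1}\bigl(\Exp[\SCost(X_t)]-\Exp[\SCost(Y_t)]\bigr)\le\Exp|D_0|\le1 .
\end{equation}
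Every summand equals $\Exp[\SCost(X)]-\Exp[\SCost(Y)]$.
As $h>0$ and $n$ is arbitrary, this difference is at most $0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The derivation of~\eqref{eq:total} did not use the law of $X_0$.
Take $X_0=O_0$, so that $D_0=O_0-\Exp[Y]$, and divide by $hn$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
By Theorem~\ref{thm:monotone} we may assume $\lambda=0$, where the threshold computation of~\cite{FGMS17,TG26} applies.
Write $g=G(r)$ and $f=\Pr(O\le r)$.
A median of three points is at most $r$ exactly when at least two of them are, so stationarity gives $f=g^2+2g(1-g)f$.
The distance $|x-u|$ is the length of the set of thresholds separating $x$ from $u$.
Therefore $\SCost(a)\ge\int_0^1\min\{g,1-g\}\,dr$ for every $a$, while
\[
\Exp[\SCost(O)]=\int_0^1\bigl(g(1-f)+(1-g)f\bigr)\,dr=\int_0^1\frac{g(1-g)}{g^2+(1-g)^2}\,dr .
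\]
With $q=\max\{g,1-g\}$, the last integrand is $\min\{g,1-g\}$ times
$(2q+1/q-2)^{-1}\le(2\sqrt2-2)^{-1}=\frac{1+\sqrt2}{2}$.
\end{proof}

\section{The outcome distribution}
\label{sec:outcome}
By~\eqref{eq:slope}, the map $x\mapsto\Exp[M(x)]$ of $[0,1]$ into itself is $\frac12$-Lipschitz.
Its unique fixed point $\theta_G$ is the deliberative fixed point of~\cite{TG26}.
Let $\sigma_G^2\coloneqq\Var(M(\theta_G))$.

\begin{theorem}
\label{thm:concentration}
For every distribution $G$ on $[0,1]$ and every $0\le\lambda<1$, an outcome $O\sim\pi_{\lambda,G}$ satisfies
\[
\Exp[(O-\theta_G)^2]\le\frac{2(1-\lambda)}{1+\lambda}\,\sigma_G^2\le\frac{1-\lambda}{2(1+\lambda)} .
\]
If $U$ and $1-U$ have the same law, then $\theta_G=\frac12$ and
$\Exp[(O-\frac12)^2]\le\frac{1-\lambda}{1+\lambda}\Var(U)$.
\end{theorem}

Like Tu and Goel, we use a recursion for the second moment.
We obtain it from~\eqref{eq:slope}, which avoids computing a transition density.

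\begin{proof}
Translate the interval so that $\theta_G=0$.
Then $|\Exp[M(x)]|\le|x|/2$.
Since $M(r)=r$ on $[L,R]$ and $M$ is flat elsewhere,
$M(x)^2-M(0)^2=\int_0^x2r\,\ind_{L\le r<R}\,dr$.
By~\eqref{eq:slope}, this gives $\Exp[M(x)^2]\le\sigma_G^2+x^2/2$ for $x$ of either sign.
Expanding the square,
\begin{align*}
\Exp\bigl[(\lambda x+(1-\lambda)M(x))^2\bigr]
&\le\Bigl(\lambda^2+\lambda(1-\lambda)+\frac{(1-\lambda)^2}{2}\Bigr)x^2+(1-\lambda)^2\sigma_G^2\\
&=\frac{1+\lambda^2}{2}\,x^2+(1-\lambda)^2\sigma_G^2 .
\end{align*}
Averaging over the stationary distribution yields $\frac{1-\lambda^2}{2}\Exp[O^2]\le(1-\lambda)^2\sigma_G^2$, which is the first inequality.
The second holds because a variable confined to a unit interval has variance at most $\frac14$.

For a symmetric population we return to the original coordinates.
The law of $M(\frac12)$ is symmetric about $\frac12$, so $\theta_G=\frac12$.
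We always have $|M(\frac12)-\frac12|\le|U-\frac12|$, and the left side vanishes unless $U$ and $V$ lie strictly on the same side of $\frac12$.
Given $U$, that event has probability at most $\frac12$.
Hence $\sigma_G^2\le\frac12\Var(U)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
On the line, with a common linear anchoring parameter, a small revision in every round has a stationary cost no larger than that of a large revision in randomly chosen rounds.
This is the monotonicity theorem of Tu and Goel, and it follows from the single inequality~\eqref{eq:key}.
The argument depends on the median identity~\eqref{eq:difference} and on taking means of outcomes.
It does not settle their questions about participant-specific anchoring or general median graphs, where the update need not have the form~\eqref{eq:update}.

\end{document}
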